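\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\rsol}{rsol}
\DeclareMathOperator{\Argmin}{Argmin}

\begin{document}

\title{An unconditional reduction theorem for dimension reduction\\ with tempered distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takhanov posed linear dimension reduction as an optimization over tempered distributions carried by a $k$-dimensional subspace, and replaced this constraint by a kernel penalty $\lambda R$ on ordinary functions. His reduction theorem identifies the solutions of the two problems under two regularity hypotheses on the unknown solutions, and it gives no rate. We prove a reduction theorem with no hypothesis on the solutions. It holds for all uniformly continuous objectives when the Hilbert space of the kernel contains the Schwartz space, and for Lipschitz objectives it gives the optimal rate $1/\lambda$. For radial kernels the condition is also necessary: the Laplace kernel satisfies it and the Gaussian kernel does not. On probability densities we obtain the sharp rate $\lambda^{-1/3}$ for a class of kernels that includes the Gaussian. Finally, we treat the four problems for which the framework was designed. For three of them we prove convergence and find the exact exponent of the rate under explicit conditions on the data. For the fourth, higher moments PCA, we show that the reduction fails on every dataset that is not already $k$-dimensional.
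\end{abstract}

\section{Introduction}
\emph{Linear dimension reduction} (LDR) looks for a $k$-dimensional subspace of $\R^n$ that retains the relevant part of a dataset. Many classical methods can be written as optimization problems over orthogonal $k$-frames \cite{CG}. Takhanov \cite{T} proposed to optimize over the subspace and a distribution on it at the same time. The search space is the set $\G_k'$ of tempered distributions carried by $k$-dimensional subspaces, and the problem is
\begin{equation}\label{main}
v^*=\inf_{T\in\G_k'}I(T),
\end{equation}
where $I\ge0$ is a loss. We write $\Argmin I$ for its set of solutions.

{\bf The penalty based reformulation.} For computations, \eqref{main} is replaced by a problem over Schwartz functions,
\begin{equation}\label{pen}
v(\lambda)=\inf_{f\in\Sc(\R^n)}\big(I(f)+\lambda R(f)\big).
\end{equation}
Here $R(f)$ is the sum of the $n-k$ smallest eigenvalues of $M_f=\mathrm{Re}\,[\langle x_if|M|x_jf\rangle]_{i,j}$, and $M$ is a so-called proper kernel. Let $\sol I$ be the set of weak limit points of approximate minimizers of \eqref{pen} as $\lambda\to\infty$. Let $\rsol I\subseteq\sol I$ be the part reached with $\Tr M_f$ bounded.

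The reduction theorem \cite[Theorem 7]{T} states that $\rsol I=\Argmin I$ for a continuous $I$, under two hypotheses. The first is that all solutions of \eqref{main} lie in a regularity class $\mathcal B_k$. The second is that $\rsol I\ne\emptyset$. Both concern the objects that one is trying to find. For the usual kernels they exclude every objective that depends on finitely many test functions (Example \ref{ex:finite}). Also, the theorem says nothing about a finite $\lambda$. We measure the error at a finite $\lambda$ by the \emph{penalty gap}
\[
\Gamma(\lambda)=v^*-v(\lambda).
\]

{\bf The unconditional reduction.} We first show, for every proper kernel, that $\sol I=\Argmin I$ if $\Gamma(\lambda)\to0$ and that $\sol I=\emptyset$ otherwise (Theorem \ref{th:alt}). This removes the regularity class, and the theorem of \cite{T} follows from it. The real question is therefore when the gap closes.

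Our main result answers this in terms of the kernel (Theorems \ref{th:red} and \ref{th:conv}). For a radial kernel $M(x,y)=\int e^{\ii\xi\cdot(x-y)}w(\xi)\,d\xi$ it reads
\[
\sol I=\Argmin I\ \text{ for all uniformly continuous }I
\quad\Longleftrightarrow\quad
\int\frac{d\xi}{(1+|\xi|)^{m}\,w(\xi)}<\infty\ \text{ for some }m.
\]
When the condition holds, an explicit rounding turns every sequence of approximate minimizers of \eqref{pen} into a minimizing sequence of \eqref{main}. Moreover, $\Gamma(\lambda)=O(1/\lambda)$ for Lipschitz objectives. When it fails, there is a Lipschitz objective with $v^*=\sqrt{n-k}$ and $v(\lambda)=0$ for all $\lambda$. No proper kernel allows a better rate, or plain continuity in place of uniform continuity.

{\bf The four LDR problems.} The objectives studied in \cite{T} do not meet the continuity assumption of the reduction theorem. They are also penalized there with a Gaussian kernel, which violates the condition above. We analyze them using positivity of densities and boundedness of labels. For $M(x,y)=e^{-\sigma^2|x-y|^2/2}$ the results are as follows. A dataset is \emph{separated} if its points have distinct projections onto every optimal subspace.
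\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Case & Order of $\Gamma(\lambda)$\\ \hline
Gaussian MMD-PCA, bandwidth $h$ & $h^2\sigma^2>1/2$ & $\lambda^{-1}$\\
 & $h^2\sigma^2\le1/2$, separated & $\lambda^{-1/2-h^2\sigma^2+o(1)}$\\ \hline
Higher moments PCA & data not $k$-dimensional & does not tend to $0$\\ \hline
$p$-Wasserstein PCA & separated & $\lambda^{-1}$\\
 & not separated, $p>1$ & $\lambda^{-1/3}$\\ \hline
Sufficient dimension reduction, & $\upsilon^2<2\sigma^2$ & $\lambda^{-1}$\\
noise level $\upsilon$, general position & $\upsilon^2\ge2\sigma^2$ & $\lambda^{-\sigma^2/(\upsilon^2-\sigma^2)+o(1)}$\\ \hline
\end{tabular}
\end{center}

{\bf The structure of the paper.} Section \ref{sec:prel} fixes notation and recalls what we use from \cite{T}. Section \ref{sec:proper} treats arbitrary proper kernels. Section \ref{sec:strong} contains the reduction theorem and its converse. Section \ref{sec:dens} deals with probability densities, and Section \ref{sec:ex} with the four problems. The longer proofs for Section \ref{sec:ex} are in the appendix.

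\subsection{Related work}
The closest work is \cite{T}, and we know of no later strengthening of its reduction theorem. From it we take the framework, the mollification in Lemma \ref{lem:rec}, and the idea of testing against the range of the kernel operator in Lemma \ref{lem:closed}. Related penalties were used for sufficient dimension reduction in \cite{T18} and for autoencoders in \cite{TAT}.

Theorem \ref{th:alt} follows the usual pattern of $\Gamma$-convergence \cite{DM}. Passing from an error bound to an exact penalty is Clarke's principle \cite{Cl}. For rank constraints on finite matrices this was carried out by Bi and Pan \cite{BP} and by Qian, Pan and Liu \cite{QPL}. In our setting the existence of an error bound depends on the kernel.

Duality between kernel spaces and distributions is developed in \cite{SS}, and kernel norms are compared with Wasserstein distances in \cite{VG}. Those papers do not consider the penalty $R$. Three known devices appear in the appendix: frequency truncation for Gaussian kernels, as in \cite{SZ}; nonnegative test functions that vanish on the atoms of a measure, as in \cite{dCG}; and conditional averaging combined with the Poincar\'e inequality, as in the theory of active subspaces \cite{CDW}.

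\section{Preliminaries and notations}\label{sec:prel}
We fix $1\le k<n$ and write $\Sc=\Sc(\R^n)$. Weak convergence in $\Sc'$ is denoted by $\to^*$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$, and $G_\sigma$ is the density of $\mathcal N(0,\sigma^2I_n)$. The letter $L$ always denotes a $k$-dimensional subspace, with orthogonal projector $P=P_L$, and $Q=Q_L=I_n-P$. Positive constants $c,C$ may depend on the dimensions, the kernel and the objective, but not on $\lambda$, $L$ or the function being optimized. Rates refer to $\lambda\to\infty$.

The class $\G_k$ consists of Schwartz densities on subspaces $L$, and $\G_k'$ consists of tempered distributions on subspaces $L$. Both are viewed as subsets of $\Sc'$. We use two facts from \cite[Theorems 1 and 3]{T}. First, $\G_k'$ is the weak sequential closure of $\G_k$. Second, $T\in\G_k'$ if and only if $(Q_Lx)T=0$ for some $L$.

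A bounded kernel $M$ is \emph{proper} \cite{T} if its integral operator $O_M$ is everywhere defined, self-adjoint and strictly positive on $L_2(\R^n)$, and $\mathrm{Range}(O_M)\cap\Sc$ is dense in $\Sc$. All penalty kernels below are proper. We put
\[
\langle f|M|g\rangle=\iint\overline{f(x)}M(x,y)g(y)\,dx\,dy,\qquad
\|g\|_M^2=\langle g|M|g\rangle\le\|M\|_\infty\|g\|_{L_1}^2 .
\]
By Ky Fan's minimum principle,
\[
R(f)=\min_LR_L(f),\qquad R_L(f)=\Tr(QM_fQ)=\sum_{j=1}^n\|(Qx)_jf\|_M^2 .
\]
The minimum is attained at a span $L_f$ of $k$ leading eigenvectors of $M_f$. Note that $R_L^{1/2}$ is a seminorm.

For $\psi\in L_2$ let
\[
\|\psi\|_H=\sup\Big\{\Big|\int g\psi\Big|:\ g\in\Sc,\ \|g\|_M\le1\Big\}\in[0,\infty].
\]
Up to conjugation, this is the norm of the Hilbert space of the kernel. By the Cauchy--Schwarz inequality it is finite when $\overline\psi\in\mathrm{Range}(O_M)$, so it is finite on a dense subset of $\Sc$. For a vector field put $\|\Psi\|_H^2=\sum_j\|\Psi_j\|_H^2$. Then
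\begin{equation}\label{dual}
\Big|\int f(x)\,Qx\cdot\Psi(x)\,dx\Big|\le\|\Psi\|_H\,R_L(f)^{1/2},\qquad f\in\Sc .
\end{equation}

We call $M$ \emph{shift-invariant} if $M(x,y)=\int e^{\ii\xi\cdot(x-y)}w(\xi)d\xi$, where $w$ is an even, bounded, continuous and strictly positive probability density. We call it \emph{radial} if $w$ is also radial. Such kernels are proper \cite[Lemma 1]{T}, and $\|g\|_M^2=\int|\hat g|^2w$. Hence
\begin{equation}\label{four}
R_L(f)=\int|Q\nabla\hat f|^2w,\qquad \Tr M_f=\int|\nabla\hat f|^2w,\qquad
\|\psi\|_H^2\le(2\pi)^{-2n}\int\frac{|\hat\psi|^2}{w}.
\end{equation}
The \emph{Gaussian kernel} is the one with $w=G_\sigma$.

\section{Reduction for an arbitrary proper kernel}\label{sec:proper}
Let $I:\Sc\cup\G_k'\to[0,\infty)$. As in \cite{T}, we call $I$ \emph{continuous} if $I(f_i)\to I(T)$ whenever $f_i\in\Sc$ and $f_i\to^*T\in\G_k'$.

\begin{definition}
A sequence $f_i\in\Sc$ \emph{solves} \eqref{pen} if $I(f_i)+\lambda_iR(f_i)-v(\lambda_i)\to0$ for some $\lambda_i\to\infty$. The set $\sol I$ consists of all weak limits of subsequences of solving sequences. The set $\rsol I$ is defined in the same way, using only sequences with $\sup_i\Tr M_{f_i}<\infty$.
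\end{definition}

The class $\mathcal B_k$ of \cite{T} consists of weak limits of sequences $g_i\in\G_k$ with $\sup_i\Tr M_{g_i}<\infty$. Here $M_g=\lim_{\epsilon\to0}M_{g*G_\epsilon}$.

\begin{lemma}\label{lem:rec}
For any $T\in\G_k'$ and any numbers $\delta_i>0$ there are $f_i\in\Sc$ with $f_i\to^*T$ and $R(f_i)\le\delta_i$. If $T\in\mathcal B_k$, then $\Tr M_{f_i}$ can be kept bounded.
\end{lemma}
\begin{proof}
Let $g$ be a complex measure on $L$ with finite moments of all orders and total variation $|g|$. Then $g*G_\epsilon\in\Sc$, and for $\phi\in\Sc$,
\begin{equation}\label{moll}
R_L(g*G_\epsilon)\le n\|M\|_\infty\epsilon^2|g|^2,\qquad
|\langle g*G_\epsilon-g,\phi\rangle|\le\sqrt n\,\epsilon\,|g|\,\|\nabla\phi\|_\infty .
\end{equation}
The first bound holds because $\|(u\cdot x)(g*G_\epsilon)\|_{L_1}\le\epsilon|g|$ for every unit $u\perp L$. Now take $g_i\in\G_k$ with $g_i\to^*T$, with bounded traces if $T\in\mathcal B_k$. Put $f_i=g_i*G_{\epsilon_i}$ with $\epsilon_i$ small enough.
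\end{proof}

For a continuous $I$ the lemma gives $v(\lambda)\le v^*$. Thus $\Gamma$ is nonnegative and nonincreasing, and $R(f_i)\to0$ along every solving sequence.

\begin{lemma}\label{lem:closed}
If $f_i\in\Sc$, $f_i\to^*T$ and $R(f_i)\to0$, then $T\in\G_k'$.
\end{lemma}
\begin{proof}
Let $Q_i$ be the projector onto $L_{f_i}^\perp$. After passing to a subsequence, $Q_i\to Q$. For $\psi\in\Sc$ with $\|\psi\|_H<\infty$, the vectors $m_i=\langle f_i,x\psi\rangle\in\mathbb C^n$ converge to $m=\langle T,x\psi\rangle$. Since $|Q_im_i|\le\|\psi\|_HR(f_i)^{1/2}\to0$, we get $Qm=0$. Such $\psi$ are dense in $\Sc$, so $(Qx)T=0$.
\end{proof}

\begin{theorem}\label{th:alt}
Let $M$ be proper and $I$ continuous. If $\Gamma(\lambda)\to0$, then $\sol I=\Argmin I$ and $\mathcal B_k\cap\Argmin I\subseteq\rsol I$. Otherwise $\sol I=\emptyset$.
\end{theorem}
\begin{proof}
Let $T\in\sol I$, and let $f_i\to^*T$ be a solving sequence. Lemma \ref{lem:closed} gives $T\in\G_k'$, and so
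\[
v^*\le I(T)=\lim I(f_i)\le\lim v(\lambda_i)\le v^* .
\]
Hence $T\in\Argmin I$ and $\Gamma(\lambda)\to0$.

Conversely, let $\Gamma(\lambda)\to0$ and $T\in\Argmin I$. Take $f_i$ from Lemma \ref{lem:rec} with $\delta_i=i^{-2}$, and put $\lambda_i=i$. Both $I(f_i)+\lambda_iR(f_i)$ and $v(\lambda_i)$ tend to $v^*$, so the sequence solves \eqref{pen}.
\end{proof}

In particular, $\rsol I\neq\emptyset$ forces $\Gamma(\lambda)\to0$. If also $\Argmin I\subseteq\mathcal B_k$, we obtain $\rsol I=\Argmin I$, which is the reduction theorem of \cite{T}. The next example shows why $\rsol I$ has to be replaced by $\sol I$.

\begin{example}\label{ex:finite}
Let $M$ be shift-invariant, and let $I(f)$ be a continuous function of $\langle f,\phi_1\rangle,\dots,\langle f,\phi_m\rangle$, where $\phi_j\in\Sc$. If $\Argmin I\ne\emptyset$, then it is contained neither in $\mathcal B_k$ nor in $\rsol I$.

Indeed, every $T$ in either set satisfies $|\langle T,x\psi\rangle|\le C_T\|\psi\|_H$ for $\psi\in\Sc$. Let $T$ be a minimizer carried by $L$. Some nonzero polynomial density $p$ on $L$ annihilates all $\phi_j$, so $T+p$ is a minimizer too. Choose $\psi$ with $\|\psi\|_H<\infty$ and $\int_L\psi\ne0$. Translations preserve $\|\psi\|_H$, whereas $\langle p,x\psi(\cdot-a)\rangle$ is a nonconstant polynomial in $a\in L$. So $T$ and $T+p$ cannot both satisfy the bound.
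\end{example}

\section{Strongly proper kernels}\label{sec:strong}
\subsection{An error bound and the reduction theorem}
\begin{definition}
A proper kernel is \emph{strongly proper} if $\|\psi\|_H<\infty$ for every $\psi\in\Sc$.
\end{definition}

For a bounded set $B\subset\Sc$ put $\|T\|_B=\sup_{\phi\in B}|\langle T,\phi\rangle|$.

\begin{definition}
An objective $I$ is \emph{uniformly continuous} if $I(f_i)-I(g_i)\to0$ whenever $f_i,g_i\in\Sc\cup\G_k'$, $f_i-g_i\to^*0$ and $\sup_iI(f_i)<\infty$. It is \emph{Lipschitz} if $|I(f)-I(g)|\le\|f-g\|_B$ for some bounded $B\subset\Sc$ and all $f,g$.
\end{definition}

Uniform continuity implies continuity. Lipschitz objectives are uniformly continuous, because weakly convergent sequences in $\Sc'$ converge uniformly on bounded sets. The objective of Example \ref{ex:finite} is uniformly continuous if the function of $m$ variables that defines it has bounded sublevel sets.

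For $f\in\Sc$ and $L=L_f$, define the \emph{rounding} $\Pi f\in\G_k$ as the density
\[
y\mapsto\int_{L^\perp}f(y+z)e^{-|z|^2}dz,\qquad y\in L.
\]

\begin{theorem}\label{th:err}
If $M$ is strongly proper, then for every bounded $B\subset\Sc$ there is $C_B$ such that
\[
\|f-\Pi f\|_B\le C_B\,R(f)^{1/2}\qquad\text{for all }f\in\Sc .
\]
\end{theorem}
\begin{proof}
For $\phi\in B$ define
\[
\Psi(x)=\int_0^1\Big(e^{-t|Qx|^2}\phi(x)\,Qx+e^{-|Qx|^2}\,\nabla\phi(Px+tQx)\Big)dt .
\]
Then $Qx\cdot\Psi(x)=\phi(x)-e^{-|Qx|^2}\phi(Px)$. Therefore $\langle f-\Pi f,\phi\rangle=\int f\,Qx\cdot\Psi$.

The components of $\Psi$ stay in a bounded subset of $\Sc$ as $\phi\in B$ and $L$ vary. For the first term, the derivatives of $e^{-t|Qx|^2}$ are bounded uniformly in $t$ and $L$. For the second, use $1+|x|\le(1+|Px+tQx|)(1+|Qx|)$ and the rapid decay of both factors and their derivatives.

Strong properness says that the functionals $\{g\in\Sc:\|g\|_M\le1\}$ are pointwise bounded on the Fr\'echet space $\Sc$. By the Banach--Steinhaus theorem, $\|\cdot\|_H$ is a continuous seminorm on $\Sc$. Hence $\|\Psi\|_H\le C_B$, and \eqref{dual} finishes the proof.
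\end{proof}

\begin{theorem}[Reduction theorem]\label{th:red}
Let $M$ be strongly proper and $I$ uniformly continuous. Then $\Gamma(\lambda)\to0$ and
\[
\sol I=\Argmin I .
\]
Every solving sequence, convergent or not, satisfies $I(\Pi f_i)\to v^*$. If $I$ is Lipschitz with respect to $B$, then for all $f\in\Sc$ and $\lambda>0$,
\begin{equation}\label{rate}
I(\Pi f)\le I(f)+C_BR(f)^{1/2}\le I(f)+\lambda R(f)+\frac{C_B^2}{4\lambda}.
\end{equation}
In that case $\Gamma(\lambda)\le C_B^2/(4\lambda)$, and $\inf_{\Sc}(I+\lambda R^{1/2})=v^*$ for every $\lambda\ge C_B$.
\end{theorem}
\begin{proof}
Solving sequences exist by the definition of an infimum. Along any of them $I(f_i)$ is bounded and $R(f_i)\to0$. Theorem \ref{th:err} gives $f_i-\Pi f_i\to^*0$, so
\[
v^*\le I(\Pi f_i)=I(f_i)+o(1)\le v(\lambda_i)+o(1)\le v^*+o(1).
\]
Thus $\Gamma(\lambda)\to0$, and Theorem \ref{th:alt} applies. Inequality \eqref{rate} follows from Theorem \ref{th:err}. The last claims follow from \eqref{rate}, the bound $I(\Pi f)\ge v^*$, and Lemma \ref{lem:rec}.
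\end{proof}

\subsection{Sharpness of the reduction theorem}
Our counterexamples fit a windowed covariance matrix. For a radial, strictly positive $\chi\in\Sc$ let
\[
A(f)=\big[\langle f,x_ix_j\chi\rangle\big]_{i,j},\qquad I_\chi(f)=\|A(f)-I_n\|_F .
\]
This objective is Lipschitz. If $(Qx)T=0$, then $QA(T)=0$, and so $I_\chi(T)\ge\|Q\|_F=\sqrt{n-k}$. Equality holds for $T_0=\sum_{j\le k}\delta_{e_j}/\chi(e_j)$, where $e_j$ are the coordinate vectors. Hence $v^*=\sqrt{n-k}$, and it is attained.

\begin{theorem}\label{th:conv}
For a radial kernel $M$ and any $1\le k<n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sol I=\Argmin I$ for every uniformly continuous $I$;
\item[(ii)] $M$ is strongly proper;
\item[(iii)] $\int(1+|\xi|)^{-m}w(\xi)^{-1}d\xi<\infty$ for some $m$.
\end{enumerate}
If they fail, then some $I_\chi$ has $v(\lambda)=0$ for all $\lambda$.
\end{theorem}
\begin{proof}
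By \eqref{four}, (iii) implies (ii). By Theorem \ref{th:red}, (ii) implies (i). Suppose that (iii) fails. It suffices to find $\chi$ with $v\equiv0$, since then $\sol I_\chi=\emptyset\neq\Argmin I_\chi$ by Theorem \ref{th:alt}.

The integral of $1/w$ over the shell $\rho/2\le|\xi|\le\rho$ is not polynomially bounded in $\rho$, since otherwise a sum over dyadic shells would give (iii). Choose $\rho_j\ge j+1$ at which this integral is at least $\rho_j^{2j+3}$. Define $\chi$ by
\[
\hat\chi(\xi)=X(|\xi|),\qquad X(r)=\sum_{j\ge1}\rho_j^{-j}e^{-r^2/\rho_j^2}.
\]
Each Schwartz seminorm of $e^{-|\xi|^2/\rho^2}$ grows at most polynomially in $\rho$, so the series converges in $\Sc$. The function $\chi$ is a positive combination of Gaussians, hence radial and strictly positive. All terms of $X'$ have the same sign, so $|X'|\ge\rho_j^{-j-1}/e$ on the $j$th shell. The integral of $X'(|\xi|)^2/w$ over that shell is therefore at least $\rho_j/e^2$, and
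\begin{equation}\label{div}
\int X'(|\xi|)^2\,w(\xi)^{-1}d\xi=\infty .
\end{equation}

The functions $q(|\xi|)$ with real $q\in C_c^\infty(0,\infty)$ are dense among real radial functions in $L_2(w\,d\xi)$. By \eqref{div} and the Riesz representation theorem, the functional $q\mapsto\int q(|\xi|)X'(|\xi|)d\xi$ is unbounded in this norm. So there are $q_i$ with
\[
\int q_i(|\xi|)^2w\,d\xi\to0,\qquad\int q_i(|\xi|)X'(|\xi|)\,d\xi=n(2\pi)^n .
\]
Put $\hat f_i(\xi)=-\int_{|\xi|}^\infty q_i(r)dr$. This function is constant near the origin and has compact support, so $f_i$ is a real radial Schwartz function. Radial symmetry makes $A(f_i)$ a multiple of $I_n$. Parseval's identity gives
\[
\Tr A(f_i)=\sum_j\int(x_jf_i)(x_j\chi)=(2\pi)^{-n}\int\nabla\hat f_i\cdot\nabla\hat\chi=n .
\]
Thus $I_\chi(f_i)=0$. By \eqref{four}, $R(f_i)\le\Tr M_{f_i}=\int q_i(|\xi|)^2w\,d\xi\to0$. Hence $v\equiv0$.
\end{proof}

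The Laplace kernel and all Mat\'ern kernels satisfy (iii). The Gaussian and Poisson kernels do not. For the Gaussian kernel, \eqref{div} already holds for $\chi=G_h$ with $h^2\sigma^2\le1/2$.

\begin{example}
For every proper kernel, the rate $1/\lambda$ is optimal and uniform continuity cannot be weakened to continuity. Fix $\chi$, let $L=\mathrm{span}(e_1,\dots,e_k)$, and let $f_0$ be the multiple of $G_1$ with $A(f_0)=I_n$. For $f=sT_0*G_\epsilon+tf_0$ and $\epsilon\to0$, \eqref{moll} gives
\[
A(f)\to sP+tI_n,\qquad R_L(f)\to t^2R_L(f_0).
\]
Taking $s=1-t$ with $0<t<1$, we see that the gap of $I_\chi$ is at least $t\sqrt{n-k}-\lambda t^2R_L(f_0)$. Hence it is at least $c/\lambda$.

Next, the objective $I(f)=|\det A(f)-1|$ is continuous and equals $1$ on $\G_k'$. Let $t\downarrow0$ and choose $s$ so that $(s+t)^kt^{n-k}=1$. This gives $v\equiv0$. So $\sol I=\emptyset$, while $\Argmin I=\G_k'$.
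\end{example}

\section{Reduction to probability densities}\label{sec:dens}
On nonnegative functions an error bound holds for every shift-invariant kernel, with exponent $1/4$ in place of $1/2$. From now on $M$ is shift-invariant.

Let $I\ge0$ be defined on probability measures with a finite $q$th moment, for some $q\ge1$, and continuous in the Wasserstein distance $W_q$. Let $v_L$ be its infimum over measures concentrated on $L$. By truncation, compactly supported measures give the same infimum. In this setting $v^*=\inf_Lv_L$, while $v(\lambda)$ and $\sol I$ are defined using Schwartz probability densities only.

The first formula in \eqref{four} defines $R_L(\mu)$ for measures with a finite first moment. If a probability measure $\mu$ has finite moments of all orders, then
\begin{equation}\label{test}
v(\lambda)\le I(\mu)+\lambda R_L(\mu).
\end{equation}
Indeed, $\mu*G_\epsilon$ is a Schwartz density that tends to $\mu$ in $W_q$, and $R_L(\mu*G_\epsilon)\to R_L(\mu)$ by dominated convergence. In particular $\Gamma\ge0$.

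Fix a strictly positive $\beta\in\Sc$ with compactly supported $\hat\beta$. For instance, take $\beta=|g|^2*G_1$ with $0\ne\hat g\in C_c^\infty$. Call a function \emph{band-limited} if its Fourier transform is supported in $\mathrm{supp}\,\hat\beta$. This property is preserved under multiplication by polynomials. By \eqref{four}, band-limited functions satisfy $\|\psi\|_H\le C\|\psi\|_{L_2}$. For $m>n$, the function
\[
\eta_m=\beta*(1+|\cdot|)^{-m}
\]
is band-limited, and $\eta_m(x)\asymp(1+|x|)^{-m}$ by Peetre's inequality. We write $\eta=\eta_{2n}$. Then $\|x\eta\|_H<\infty$.

\begin{theorem}\label{th:dens}
For every $L$ and every Schwartz probability density $\mu$,
\begin{equation}\label{second}
\int|Qx|^2\eta(x)\,d\mu\le C\,R_L(\mu)^{1/2}.
\end{equation}
Suppose that for all such $L$ and $\mu$,
\begin{equation}\label{calm}
v_L\le I(\mu)+C\int|Qx|(1+|x|)^{-n}d\mu .
\end{equation}
Then $v_L\le I(\mu)+\lambda R_L(\mu)+C\lambda^{-1/3}$. Consequently $\Gamma(\lambda)\le C\lambda^{-1/3}$, and every $\epsilon$-minimizer $\mu$ of $I+\lambda R$ satisfies $v_{L_\mu}\le v^*+\epsilon+C\lambda^{-1/3}$.
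\end{theorem}
\begin{proof}
Inequality \eqref{second} is \eqref{dual} with $\Psi=x\eta$. By the Cauchy--Schwarz inequality, the integral in \eqref{calm} is then at most $CR_L(\mu)^{1/4}$. Finally, $Ct^{1/4}\le\lambda t+C'\lambda^{-1/3}$ for all $t\ge0$.
\end{proof}

Theorem \ref{th:wd} below shows that the exponent $1/3$ is sharp. When $k\ge2$, it is sharp for every radial kernel.

\section{Rates for the examples of LDR formulations}\label{sec:ex}
The four problems below are those of \cite[Section 4]{T}. In the first three, $\nu$ is a probability measure supported in the ball $|x|\le r$ and not concentrated on any $L$, and $Z\sim\nu$. We call $\nu$ a \emph{dataset} if it is uniform on distinct points $z_1,\dots,z_N$.

\begin{definition}
A dataset is \emph{separated} for $I$ if $P_Lz_1,\dots,P_Lz_N$ are distinct for every $L$ with $v_L=v^*$.
\end{definition}

{\bf Maximum mean discrepancy PCA (MMD-PCA).} Let $K(x,y)=e^{-|x-y|^2/(2h^2)}$ and $I(\mu)=\|\mu-\nu\|_K$, where $\|\rho\|_K^2=\iint K\,d\rho\,d\rho$.

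\begin{theorem}\label{th:mmd}
Let $\nu$ be a dataset.
\begin{enumerate}
\item[(a)] We have $c\lambda^{-1}\le\Gamma(\lambda)\le C\lambda^{-1/3}$. If $\int e^{-h^2|\xi|^2}w^{-1}d\xi<\infty$, then $\Gamma(\lambda)\asymp\lambda^{-1}$. This includes the Gaussian kernel with $h^2\sigma^2>1/2$.
\item[(b)] If $M$ is Gaussian, $h^2\sigma^2\le1/2$ and $\nu$ is separated, then $\Gamma(\lambda)=\lambda^{-1/2-h^2\sigma^2+o(1)}$.
\end{enumerate}
\end{theorem}

{\bf Higher moments PCA (HM-MMD-PCA).} Let $m_s(\mu)=\int x^{\otimes s}d\mu$ and
\[
I(\mu)^2=\sum_{s=1}^4\alpha_s\|m_s(\mu)-m_s(\nu)\|_F^2,\qquad\alpha_s\ge0,\ \alpha_4>0 .
\]

\begin{theorem}\label{th:hm}
Let $\Delta=\alpha_4\min_L\|\E(Q_LZ)^{\otimes4}\|_F^2$. Then $\Delta>0$, and $v(\lambda)^2\le(v^*)^2-\Delta$ for every $\lambda$.
\end{theorem}
\begin{proof}
The tensor $D=\E(QZ)^{\otimes4}$ is continuous in $L$. It is nonzero because $\E|QZ|^4>0$. Hence $\Delta>0$.

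Let $\mu$ be compactly supported in $L$, and let
\[
\mu_t=(1-t^{-4})\mu+t^{-4}\,\mathrm{Law}(tQZ).
\]
As $t\to\infty$, the moments of order at most three tend to those of $\mu$, and $m_4(\mu_t)\to m_4(\mu)+D$. The orthogonal projector $Q^{\otimes4}$ maps $m_4(\mu)-m_4(\nu)$ to $-D$. Therefore $I(\mu_t)^2\to I(\mu)^2-\alpha_4\|D\|_F^2$. Also $R_L(\mu_t)\le t^{-6}\E|QZ|^2\to0$. Apply \eqref{test}, and take the infimum over $\mu$ and $L$.
\end{proof}

Thus a small mass placed far from the subspace repairs the fourth moment at no cost in the penalty.

{\bf Wasserstein distance PCA (WD-PCA).} Let $I(\mu)=W_p(\mu,\nu)$, with $p\ge1$ and the Euclidean norm.

\begin{theorem}\label{th:wd}
\begin{enumerate}
\item[(a)] We have $\sol I=\Argmin I\neq\emptyset$ and $c\lambda^{-1}\le\Gamma(\lambda)\le C\lambda^{-1/3}$.
\item[(b)] If $\nu$ is a separated dataset, then $\Gamma(\lambda)\asymp\lambda^{-1}$.
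\item[(c)] If $\nu$ is a dataset that is not separated, $p>1$ and $\int|\xi|^2w<\infty$, then $\Gamma(\lambda)\asymp\lambda^{-1/3}$.
\item[(d)] Let $\nu$ have a smooth radial density. If $\int|\xi|^2w<\infty$, or if $M$ is radial and $k\ge2$, then $\Gamma(\lambda)\asymp\lambda^{-1/3}$.
\end{enumerate}
\end{theorem}

{\bf Sufficient dimension reduction (SDR-ORF).} Here the unknown is a real function $F=\hat f$. Given points $z_1,\dots,z_N$, real labels $y_i$ and $\upsilon>0$, the loss is
\[
J(F)=\frac1N\sum_{i=1}^N\int(y_i-F(x))^2\,G_\upsilon(x-z_i)\,dx .
\]
We use the Gaussian kernel, so the penalty is $\min_L\int|Q\nabla F|^2G_\sigma$. The infimum $v(\lambda)$ is taken over real $F\in\Sc$. The infimum $v^*$ is taken over all $L$ and all $F(x)=g(Px)$ with $g$ a real Schwartz function on $L$.

\begin{theorem}\label{th:sdr}
If $\upsilon^2<2\sigma^2$, then $0\le\Gamma(\lambda)\le C\lambda^{-1}$. If $\upsilon^2\ge2\sigma^2$, then $0\le\Gamma(\lambda)\le\lambda^{-\sigma^2/(\upsilon^2-\sigma^2)+o(1)}$. Matching lower bounds hold in both cases if the labels are distinct, the points $z_i$ affinely span $\R^n$, and no three of them are collinear.
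\end{theorem}

\section{Conclusions}
For uniformly continuous objectives, a condition on the kernel replaces both hypotheses of the reduction theorem of \cite{T}. For radial kernels this condition is necessary, so the Laplace and Mat\'ern kernels have a guarantee that the Gaussian kernel lacks. With a Gaussian penalty the gap still closes for three of the four motivating problems, and it stays open for higher moments PCA.

We have not proved the converse for non-radial kernels, or found the exponent in Theorem \ref{th:mmd}(b) for data that are not separated. Our results concern approximate global minimizers of the penalized problem. Whether the alternating scheme of \cite{T} finds them is a separate question.

\begin{thebibliography}{99}
\bibitem{CG} J. P. Cunningham and Z. Ghahramani. Linear dimensionality reduction: survey, insights, and generalizations. \emph{J. Mach. Learn. Res.} 16, 2015.
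\bibitem{T} R. Takhanov. Reducing the dimensionality of data using tempered distributions. arXiv:1903.05083. Theorem numbers refer to the revised version with this title.
\bibitem{T18} R. Takhanov. Fourier analysis perspective for sufficient dimension reduction problem. arXiv:1808.06191.
\bibitem{TAT} R. Takhanov, Y. S. Abylkairov and M. Tezekbayev. Autoencoders for a manifold learning problem with a Jacobian rank constraint. arXiv:2306.14194.
\bibitem{DM} G. Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{Cl} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{BP} S. Bi and S. Pan. Error bounds for rank constrained optimization problems and applications. arXiv:1603.07070.
\bibitem{QPL} Y. Qian, S. Pan and Y. Liu. Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373.
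\bibitem{SS} C.-J. Simon-Gabriel and B. Sch\"olkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{VG} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423.
\bibitem{SZ} S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.} 1, 2003.
\bibitem{dCG} Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.} 395, 2012.
\bibitem{CDW} P. G. Constantine, E. Dow and Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. \emph{SIAM J. Sci. Comput.} 36, 2014.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:ex}}
\subsection{Two lemmas on separated data}
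We write $a_i=Pz_i$.

\begin{lemma}\label{lem:loc}
Suppose that \eqref{calm} holds, $v_L$ is continuous in $L$, and the dataset is separated. Then there is $\gamma>0$ such that, for large $\lambda$, every $L$ has one of two properties: either $|a_i-a_j|\ge\gamma$ for all $i\ne j$, or $I(\mu)+\lambda R_L(\mu)\ge v^*$ for all Schwartz densities $\mu$.
\end{lemma}
\begin{proof}
The set of subspaces is compact. So for some $\gamma>0$ the first property holds whenever $v_L\le v^*+\gamma$. For the other subspaces, Theorem \ref{th:dens} gives the second property once $C\lambda^{-1/3}\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:int}
Fix $\gamma>0$ and an integer $m\ge1$. Let $a_1,\dots,a_N$ lie in the ball of radius $r$, at mutual distances at least $\gamma$. Let $u_i\in\R^n$ with $|u_i|\le1$. Then there is a real vector field $\Psi_0$, with components in a fixed bounded subset of $\Sc$, such that $\|\Psi_0\|_H\le C$ and $|\Psi_0(x)-u_i|\le C|x-a_i|^m$ for all $x$ and $i$.
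\end{lemma}
\begin{proof}
Let $q_i=\prod_{j\ne i}|x-a_j|^{2m}$, and let $p_i$ be the Taylor polynomial of degree $m-1$ of $u_i/(\beta q_i)$ at $a_i$. Put $\Psi_0=\beta\sum_iq_ip_i$. The polynomial factor has bounded degree and bounded coefficients, and $\Psi_0$ is band-limited. All derivatives of $\Psi_0-u_i$ of order less than $m$ vanish at $a_i$, so Taylor's formula gives the last bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:mmd}}
Define
\[
\nu_L=\frac1N\sum_ie^{-|Qz_i|^2/(2h^2)}\delta_{a_i},\qquad
\phi_L(x)=\int K(x,y)\,d(\nu-\nu_L)(y).
\]
We have $K(x,a_i+tQz_i)=K(x,a_i)\exp\big(tQx\cdot Qz_i/h^2-t^2|Qz_i|^2/(2h^2)\big)$. It follows that $\phi_L(x)=Qx\cdot\Psi_L(x)$, where
\begin{equation}\label{psiL}
\Psi_L(x)=\frac1{Nh^2}\sum_iQz_i\int_0^1e^{-(1-t^2)|Qz_i|^2/(2h^2)}K(x,a_i+tQz_i)\,dt .
\end{equation}
In particular $\phi_L$ vanishes on $L$. With $\delta=\|\mu-\nu_L\|_K$, expanding the square gives
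\begin{equation}\label{pyth}
I(\mu)^2=\|\nu-\nu_L\|_K^2-2\int\phi_L\,d\mu+\delta^2 .
\end{equation}
The mass of $\nu_L$ is less than one. The missing mass can be spread over $L$ as a multiple of $\mathcal N(0,s^2P)$, whose $K$-norm tends to $0$ as $s\to\infty$. Hence $v_L=\|\nu-\nu_L\|_K$. This is positive and continuous in $L$, so $v^*>0$ is attained at some $L$. From \eqref{pyth} we get
\begin{equation}\label{gain}
v_L-I(\mu)-\lambda R_L(\mu)\le\frac1{v^*}\Big(2\int\phi_L\,d\mu-\delta^2-v^*\lambda R_L(\mu)\Big)_+ .
\end{equation}

{\bf Part (a).} By \eqref{psiL}, $|\Psi_L(x)|\le C(1+|x|)^{-n}$. So \eqref{gain} with $\lambda=0$ gives \eqref{calm}, and $\Gamma(\lambda)\le C\lambda^{-1/3}$.

Also $|\hat\Psi_L(\xi)|\le Ce^{-h^2|\xi|^2/2}$. Under the integrability assumption this gives $\|\Psi_L\|_H\le C$. Then \eqref{dual} and \eqref{gain} give $\Gamma(\lambda)\le C/\lambda$.

For the lower bound, apply \eqref{test} to $(1-t)\mu+t\nu$, where $\mu$ is nearly optimal and compactly supported in some $L$. This gives $v(\lambda)\le(1-t)v^*+C\lambda t^2$, so $\Gamma(\lambda)\ge c/\lambda$.

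{\bf Part (b), upper bound.} Put $\tau=h^2\sigma^2$ and $\Omega=\sigma\sqrt{\log\lambda}$. Then $e^{\Omega^2/(2\sigma^2)}=\lambda^{1/2}$ and $e^{-h^2\Omega^2}=\lambda^{-\tau}$. By Lemma \ref{lem:loc}, we may restrict to subspaces with $|a_i-a_j|\ge\gamma$. All estimates below are uniform in such $L$.

Split $\Psi_L=\Psi'+\Psi''$ into low and high frequencies. Use a smooth even cutoff, with derivatives bounded uniformly in $\Omega$, that equals $1$ for $|\xi|\le\Omega$ and $0$ for $|\xi|\ge\Omega+1$. By \eqref{psiL}, $\hat\Psi_L$ is $e^{-h^2|\xi|^2/2}$ times a function with bounded derivatives of every order. Since $\tau\le1/2$, it follows that
\[
\|\Psi'\|_H^2\le\lambda^{1/2-\tau+o(1)},\qquad
|\Psi''(x)|+|\nabla\Psi''(x)|\le\epsilon(1+|x|)^{-2n},\qquad\epsilon=\lambda^{-\tau/2+o(1)} .
\]
Apply Lemma \ref{lem:int} with $m=1$ and $u_i=\Psi''(a_i)/\epsilon$. The field $\Phi=\Psi''-\epsilon\Psi_0$ vanishes at every $a_i$, so
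\[
|\Phi(x)|\le C\epsilon\min\big(1,\min_i|x-a_i|\big)(1+|x|)^{-2n}.
\]
Thus $|\Phi|^2\le C\epsilon^2\eta\kappa$, where $\kappa=\eta_{2n+2N}\prod_i|x-a_i|^2$.

The function $\kappa$ is band-limited, is at most $C(1+|x|)^{-2n}$, and vanishes on the support of $\nu_L$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\int\kappa\,d\mu=\int\kappa\,d(\mu-\nu_L)\le C\delta .
\]
Combining this with \eqref{second}, we obtain
\[
\int|Qx||\Phi|\,d\mu\le C\epsilon\Big(\int|Qx|^2\eta\,d\mu\Big)^{1/2}\Big(\int\kappa\,d\mu\Big)^{1/2}\le C\epsilon R_L(\mu)^{1/4}\delta^{1/2}.
\]
Let $E=\delta^2+v^*\lambda R_L(\mu)$. Applying \eqref{dual} to $\Psi'+\epsilon\Psi_0$, we find
\[
\int\phi_L\,d\mu\le C\big((\|\Psi'\|_H+\epsilon)\lambda^{-1/2}+\epsilon\lambda^{-1/4}\big)E^{1/2}\le\lambda^{-1/4-\tau/2+o(1)}E^{1/2}.
\]
Substituting into \eqref{gain} and maximizing over $E$ gives $\Gamma(\lambda)\le\lambda^{-1/2-\tau+o(1)}$.

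{\bf Part (b), lower bound.} For $\tau=1/2$ this follows from (a), so let $\tau<1/2$. Fix an optimal $L$ and a unit vector $u\perp L$ with $u\cdot z_i\ne0$ for some $i$. For $y\in L$,
\[
g(y):=\partial_u\phi_L(y)=\sum_ic_ie^{-|y-a_i|^2/(2h^2)},\qquad c_i=\frac{u\cdot z_i}{Nh^2}e^{-|Qz_i|^2/(2h^2)} .
\]
Let $X\sim\mathcal N(0,\Omega^2P)$ and $\alpha=\Omega^2/(\Omega^2+h^2)$. For $\xi\in L$, a Gaussian integration gives
\[
\E\big[g(X)e^{-\ii\xi\cdot X}\big]=(1-\alpha)^{k/2}e^{-\alpha h^2|\xi|^2/2}\sum_ic_i\,e^{-|a_i|^2/(2\Omega^2+2h^2)}\,e^{-\ii\alpha\xi\cdot a_i}.
\]
The $a_i$ are distinct. So the mean of $|\sum_ic_ie^{-\ii\xi\cdot a_i}|^2$ over a ball in $L$ tends to $\sum_ic_i^2>0$ as the radius grows, uniformly in the centre. Hence, for large $\lambda$, there is $\xi_0\in L$ with $|\xi_0|=\Omega+O(1)$ at which the sum in the display has modulus at least $c$. For a suitable phase $\vartheta$,
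\[
\E\big[g(X)\cos(\xi_0\cdot X+\vartheta)\big]=\lambda^{-\tau/2+o(1)} .
\]

Let $\zeta$ be a random sign with $\E[\zeta\mid X]=\cos(\xi_0\cdot X+\vartheta)$. Let $\omega$ be the law of $X+t\zeta u$, where $t=\lambda^{-1/4}$. Taylor's formula and $\tau<1/2$ give
\[
D:=\int\phi_L\,d\omega=t\,\E[\zeta g(X)]+O(t^2)=\lambda^{-1/4-\tau/2+o(1)} .
\]
Next, $|\E[\zeta e^{-\ii\xi\cdot X}]|$ is at most the average of the two numbers $e^{-\Omega^2|P\xi\pm\xi_0|^2/2}$. Therefore
\begin{align*}
R_L(\omega)&=t^2\int\big|\E[\zeta e^{-\ii\xi\cdot(X+t\zeta u)}]\big|^2G_\sigma\,d\xi
\le2t^2\int e^{-\Omega^2|P\xi-\xi_0|^2}G_\sigma\,d\xi+2\sigma^2t^4\\
&\le2t^2\exp\Big(-\frac{\Omega^2|\xi_0|^2}{1+2\sigma^2\Omega^2}\Big)+2\sigma^2t^4=\lambda^{-1+o(1)} .
\end{align*}
For $0<m\le D$ and large $\lambda$, the measure $\nu_L+m\omega$ has mass less than one. Spread the missing mass over $L$ as before, which does not change $R_L$. In the limit, \eqref{pyth} and $\|\omega\|_K\le1$ give $I^2\le(v^*)^2-2mD+m^2$. By \eqref{test},
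\[
\Gamma(\lambda)\ge\frac{2mD-m^2}{2v^*}-m^2\lambda R_L(\omega).
\]
The choice $m=D/(1+2v^*\lambda R_L(\omega))$ gives $\Gamma(\lambda)\ge\lambda^{-1/2-\tau+o(1)}$. \qed

\subsection{Proof of Theorem \ref{th:wd}}
The only minimizer on $L$ is the law of $PZ$, and $v_L^p=\E|QZ|^p$. Thus $v_L$ is continuous and $v^*>0$ is attained. We will use the elementary inequality
\begin{equation}\label{root}
v_L-I(\mu)\le(v^*)^{1-p}\big(v_L^p-I(\mu)^p\big)_+ .
\end{equation}

{\bf The general upper bound.} For $|z|\le r$ and all $x$,
\[
|Qz|^p\le|x-z|^p+pr^{p-1}|Qx|\,\mathbf 1_{\{|x|\le2r\}} .
\]
If $|x|>2r$, this holds because $|x-z|>r$. Otherwise it follows from $|x-z|\ge|Qz-Qx|$ and convexity. Integrating against an optimal coupling and using \eqref{root} gives \eqref{calm}. Hence $\Gamma(\lambda)\le C\lambda^{-1/3}$.

A solving sequence has bounded $p$th moments, so it is tight and its limit points are probability measures. Each of them is concentrated on some $L$ by Lemma \ref{lem:closed}. It is a minimizer because $W_p$ is lower semicontinuous under weak convergence of measures. Conversely, let $\mu$ be a minimizer. By \eqref{moll} and $\Gamma(\lambda)\to0$, the sequence $\mu*G_{1/i}$ is solving, with $\lambda_i=i$. Thus $\sol I=\Argmin I$.

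{\bf The upper bound in (b).} By Lemma \ref{lem:loc} we may assume $|a_i-a_j|\ge\gamma$. Let $b_i=Qz_i$ and $u_i=p|b_i|^{p-2}b_i$, with $u_i=0$ if $b_i=0$. These vectors are bounded. After rescaling, Lemma \ref{lem:int} with $m=\lceil p/2\rceil$ gives a field $\Psi_0$ for them. We claim that for a large constant $D$, the field $\Psi=\Psi_0+Dx\eta$ satisfies
\begin{equation}\label{cert}
|x-z_i|^p-|b_i|^p+Qx\cdot\Psi(x)\ge0\qquad\text{for all }x\text{ and }i.
\end{equation}

Let $|x|\le3r$. On bounded sets of $s,t\ge0$ we have $(s^2+t^2)^{p/2}\ge s^p+ct^{2m}$. This follows from superadditivity if $p\ge2$, and from concavity if $p<2$. Together with convexity of $|\cdot|^p$, it gives
\[
|x-z_i|^p\ge|b_i|^p-u_i\cdot Qx+c|Px-a_i|^{2m}.
\]
Also $|\Psi_0(x)-u_i|\le C(|Px-a_i|^m+|Qx|)$. So the left side of \eqref{cert} is at least
\[
c|Px-a_i|^{2m}-C|Qx||Px-a_i|^m+(D\eta(x)-C)|Qx|^2,
\]
which is nonnegative for large $D$.

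Let $|x|>3r$. Then $|x-z_i|^p-|b_i|^p\ge r^p$. On the other hand,
\[
Qx\cdot\Psi\ge-|Qx||\Psi_0|+D\eta|Qx|^2\ge-\frac{|\Psi_0|^2}{4D\eta}\ge-\frac CD .
\]
This proves \eqref{cert}.

Integrate \eqref{cert} against an optimal coupling and apply \eqref{dual} and \eqref{root}. The result is $v_L\le I(\mu)+CR_L(\mu)^{1/2}$, so $\Gamma(\lambda)\le C/\lambda$.

{\bf The lower bounds.} Let $L$ be optimal. Put $U=|QZ|^{p-2}QZ$, with $U=0$ where $QZ=0$. Let $V$ be a bounded $L^\perp$-valued function of $Z$ with $\E[U\cdot V]>0$. If $p=1$, assume also that $V=0$ almost surely on $\{QZ=0\}$. Let $\mu_t$ be the law of $PZ+tV$. As $t\downarrow0$,
\[
I(\mu_t)^p\le\E|QZ-tV|^p=(v^*)^p-pt\,\E[U\cdot V]+o(t).
\]
For small $t$, \eqref{test} therefore gives
\begin{equation}\label{low}
\Gamma(\lambda)\ge ct-\lambda t^2\int\big|\E[Ve^{-\ii\xi\cdot(PZ+tV)}]\big|^2w\,d\xi .
\end{equation}
The integral is bounded, so the choice $V=U$ gives $\Gamma(\lambda)\ge c/\lambda$. This completes (a) and (b). For (c) and (d) it suffices to make the integral $O(t^2)$, since then \eqref{low} gives $\Gamma(\lambda)\ge c\lambda^{-1/3}$.

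In case (c), choose an optimal $L$ on which two data points have the same projection. The map $z\mapsto|z|^{p-2}z$ is injective for $p>1$, so $V=U-\E[U\mid PZ]$ is nonzero. Thus $\E[U\cdot V]=\E|V|^2>0$. Since $\E[Ve^{-\ii\xi\cdot PZ}]=0$, the expectation in \eqref{low} has norm at most $t|\xi|\,\E|V|^2$. The integral is therefore $O(t^2)$.

In case (d), take $V=QZ/|QZ|$. It has mean zero and is independent of $PZ$. So the expectation has norm at most $t|\xi||\hat\nu(P\xi)|$, and we need $\int|\xi|^2|\hat\nu(P\xi)|^2w<\infty$. This is clear if $\int|\xi|^2w<\infty$. Otherwise, note that the fraction of the unit sphere on which $|P\theta|\le s$ is $O(s^k)$. Since $\hat\nu\in\Sc$, the mean of $|\hat\nu(P\xi)|^2$ over the sphere $|\xi|=\rho$ is $O((1+\rho)^{-k})$. For radial $w$ and $k\ge2$, the integral is then at most $C\int w$. \qed

\subsection{Proof of Theorem \ref{th:sdr}}
Put
\[
\rho(x)=\frac1N\sum_iG_\upsilon(x-z_i),\qquad
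\bar y(x)=\frac1{N\rho(x)}\sum_iy_iG_\upsilon(x-z_i).
\]
Then $J(F)=\int(F-\bar y)^2\rho+\mathrm{const}$. Let $F_0(x)=g(Px)$ be admissible for $v^*$, and let $\psi\in C_c^\infty$ be real. Testing with the Schwartz functions $F_0e^{-\epsilon|Qx|^2}+\psi$ and letting $\epsilon\to0$ gives
\begin{equation}\label{sdrtest}
v(\lambda)\le J(F_0+\psi)+\lambda\int|\nabla\psi|^2G_\sigma .
\end{equation}
In particular $\Gamma\ge0$.

{\bf Upper bounds.} Let $F\in\Sc$ be real, and let $L$ attain the minimum $R$ in its penalty. Put $Y=\max_i|y_i|$, and let $F_1$ be $F$ truncated to $[-Y,Y]$. Then $J(F_1)\le J(F)$ and $|Q\nabla F_1|\le|Q\nabla F|$ almost everywhere. Define
\[
F_2(x)=\int F_1(Px+Qz)\,G_\sigma(z)\,dz .
\]
This is a bounded continuous function of $Px$, so $J(F_2)\ge v^*$ by approximation. Put $D=|F_1-F_2|\le2Y$. Then $J(F_2)-J(F_1)\le4Y\int D\rho$.

The Gaussian Poincar\'e inequality states that $\mathrm{Var}\,\varphi\le\sigma^2\E|\nabla\varphi|^2$ under $\mathcal N(0,\sigma^2I)$, for Lipschitz $\varphi$. Applied on each translate of $L^\perp$, it gives $\int D^2G_\sigma\le\sigma^2R$. Hence, for $0<\theta\le1$,
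\begin{align*}
v^*-J(F)-\lambda R&\le\int\big(4YD\rho-\lambda\sigma^{-2}D^2G_\sigma\big)\\
&\le C\int\min\Big(\rho,\frac{\rho^2}{\lambda G_\sigma}\Big)\le C\lambda^{-\theta}\int\rho^{1+\theta}G_\sigma^{-\theta}.
\end{align*}
The last integral is finite when $\theta(\upsilon^2-\sigma^2)<\sigma^2$. This proves both upper bounds.

{\bf Lower bounds.} Fix a nonzero function $b\in C_c^\infty$ with $b\ge0$. Let $[z_i,z_j]$ be an edge of the convex hull of the points. Since no three points are collinear, there is a unit vector $e$ such that $e\cdot z_l$ is maximal exactly for $l=i,j$.

As $s\to\infty$, $\bar y(se+x)$ converges locally uniformly to a function of $x\cdot(z_i-z_j)$. The limit is a logistic curve running from $y_j$ to $y_i$, so it is strictly monotone. With $b_s=b(\cdot-se)$, integration by parts shows that the vector
\[
g_s=-\int\bar y\,\nabla b_s
\]
converges to a nonzero multiple of $z_i-z_j$. The edge directions span $\R^n$. So there are $c,s_0>0$ such that for each unit vector $u$, some edge satisfies $|u\cdot g_s|\ge c$ for all $s\ge s_0$.

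Given $F_0$, choose a unit $u\perp L$ and such an edge, and put $\psi=\partial_ub_s/\rho$. Since $\int F_0\,\partial_ub_s=0$,
\[
J(F_0+t\psi)=J(F_0)+2t\,u\cdot g_s+t^2\int\psi^2\rho .
\]
On the support of $b_s$ we have $\rho=e^{-s^2/(2\upsilon^2)+O(s)}$, $G_\sigma=e^{-s^2/(2\sigma^2)+O(s)}$ and $|\nabla\log\rho|=O(s)$. These estimates do not depend on $F_0$. Apply \eqref{sdrtest} to $t\psi$, minimize over $t$, and take the infimum over $F_0$. This gives
\[
\Gamma(\lambda)\ge c\,e^{-s^2/(2\upsilon^2)-Cs}\Big(1+\lambda e^{-s^2(\sigma^{-2}-\upsilon^{-2})/2}\Big)^{-1},\qquad s\ge s_0 .
\]
A fixed $s$ gives $\Gamma(\lambda)\ge c/\lambda$. If $\upsilon^2\ge2\sigma^2$, choose $s$ with $s^2(\sigma^{-2}-\upsilon^{-2})=2\log\lambda$. Then $\Gamma(\lambda)\ge\lambda^{-\sigma^2/(\upsilon^2-\sigma^2)+o(1)}$. \qed

\end{document}
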